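# A Short Proof of Off-the-grid Recovery of Time and Frequency Shifts with Multiple Measurement Vectors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the recovery of $s$ continuous time-frequency shifts of a random waveform from $R$ measurement vectors of length $L$. We give a short, self-contained proof of the recovery theorem of Safari, Daei and Haddadi for atomic norm minimization. The dual certificate is built from squares of corrected least-squares coefficients, and one algebraic identity bounds it on the whole torus. No tables of kernel derivatives, Hessian computations or near and far regions are needed. The randomness of the waveform is handled by a single moment estimate. The proof also strengthens the theorem: $L\ge cs\log(L/\delta)$ samples suffice for every $R\ge1$, where $\delta$ is the failure probability, and the separation constant $2.38$ can be replaced by $2$.

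## 1. Introduction

Super-resolution methods locate point sources more precisely than the bandwidth of the data would suggest. In radar and in wireless channel estimation the sources are moving reflectors, each described by a delay and a Doppler shift. When a known waveform $x(t)$ is sent and $R$ antennas listen, antenna $m$ receives

$$y_m(t)=\sum_{j=1}^s b_{jm}\,x(t-\bar\tau_j)\,\mathrm e^{i2\pi\bar\nu_jt},\qquad m=1,\dots,R. \tag{1}$$

The task is to find the pairs $(\bar\tau_j,\bar\nu_j)$, which are not confined to a grid, from $L=2N+1$ samples per antenna. The antennas supply multiple measurement vectors (MMVs), and $R=1$ is the single measurement vector (SMV) case.

The main theorem of Safari, Daei and Haddadi [1, Theorem 1] concerns a Gaussian waveform, attenuation vectors with independent uniform directions, and normalized shifts at least $2.38/N$ apart. It states that atomic norm minimization is exact with probability at least $1-\delta$ if $L>1024$ and

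$$L\ge cs\max\Big\{\log^2\tfrac{12sL}{\delta}\big(1+\tfrac1R\log\tfrac{2L}{\delta}\big),\ \log^2\tfrac{18s^2}{\delta}\big(1+\tfrac1R\log\tfrac L\delta\big)\Big\}. \tag{2}$$

In this work, we prove a stronger statement by a simpler argument. It rests on two observations.

1. Least-squares interpolation with a cosine window can be corrected explicitly so that the squares of the interpolating functions sum to at most one. These squares give a deterministic certificate for all sign patterns at once, whether real, complex or vector-valued.
2. The random errors are matrices of quadratic forms in the waveform. After decoupling, their variance is controlled by matrices of the same kind. The largest possible error therefore satisfies a quadratic inequality, which bounds it.

### 1.1. Related Works and Key Differences

Candès and Fernandez-Granda in [3] construct a two-dimensional certificate from the squared Fejér kernel and its derivatives. They verify it with numerical bounds, using concavity near the sources and a separate estimate far from them. Valiulahi et al. in [4] apply this scheme with another kernel, and Chen and Xu in [5] have recently used it for vector-valued certificates. Proposition 2 below replaces the scheme. Its only numerical input is one bound on a sum of kernel values.

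Tang et al. in [6] treat random samples by perturbing a deterministic certificate. They control the perturbation on a grid using random signs and extend the bound with Bernstein's polynomial inequality. Heckel et al. in [2] adapt this plan to the SMV case of (1), using quadratic forms in the waveform whose means are the deterministic kernels. Their sample complexity is re-examined by Kamjoo et al. in [7]. We keep the plan of [6] and the quadratic forms of [2].

Safari et al. in [1] pass to MMVs. Their proof imports the tables of [3], the invertibility and concentration lemmas of [2, Section 8], and a tail bound on spheres due to Yang et al. [8]. It then analyzes the Hessian of a vector-valued polynomial. We use none of these results. Beyond elementary Fourier analysis and linear algebra, we quote only three general inequalities, stated in Appendix 5.4.

Pfander and Rauhut in [9] obtain the order $s\log(L/\delta)$ for shifts on the natural grid, with a random unimodular window and arbitrary signs. Their proof is a combinatorial computation of moments. We reach the same order off the grid, with random signs.

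Several of our ingredients have earlier sources. Squaring Lagrange functions is the idea of Hermite–Fejér interpolation [10], and cosine windows for separated exponentials go back to Ingham [11]. Our least-squares residual is a tapered form of the noise-space function of MUSIC [12]. Cosse in [13] starts from that function to seek a sum-of-squares representation for a one-dimensional certificate, under a separation that grows with $s$. Decoupling followed by a matrix Khintchine inequality is a known method [14, 15], and closing an estimate by a quadratic inequality is familiar from Rudelson [16]. We have not seen the correction (15), or its bound through (14), elsewhere.

### 1.2. Notations

We write $\|\cdot\|$ for Euclidean, $\ell^2$ and $L^2$ norms and for the induced operator norms, and $\|\cdot\|_F$ for the Frobenius norm. For a random scalar, vector or matrix $A$, we set $\|A\|_{(p)}=(\mathbb E\|A\|^p)^{1/p}$. The real or complex unit sphere in dimension $R$ is $\mathbb S^{R-1}$.

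Points of $\mathbb T^2=(\mathbb R/\mathbb Z)^2$ are written $r=(\tau,\nu)$. The distance $|r-r'|$ is the larger of the two wrap-around coordinate distances. This is the convention of [2], and it is implicit in [1] because the atoms are periodic. A *polynomial* is a trigonometric polynomial on $\mathbb T^2$ of degree at most $N$ in each variable, and $\|f\|_\infty=\max_r\|f(r)\|$.

*Schur's test* is the fact that a matrix whose absolute row and column sums are at most $M$ has norm at most $M$. The letter $C$ denotes numerical constants that may change from line to line. They never depend on the constant $c$ of Theorem 1.

## 2. System Model and Recovery via Convex Optimization

We use the sampled model of [1, 2]. Let $L=2N+1$ with $N\ge2$, and let $x=(x_l)_{l=-N}^N$ contain the samples of the waveform, extended $L$-periodically. With $D_N(t)=\frac1L\sum_{k=-N}^N\mathrm e^{i2\pi kt}$, define the atoms $a(r)\in\mathbb C^{L^2}$ and the Gabor matrix $G\in\mathbb C^{L\times L^2}$ by

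$$[a(r)]_{(k,l)}=D_N(\tfrac lL-\tau)D_N(\tfrac kL-\nu),\qquad [G]_{n,(k,l)}=x_{n-l}\,\mathrm e^{i2\pi kn/L},$$

where $k,l,n=-N,\dots,N$. If $\mathcal S=\{r_1,\dots,r_s\}\subset\mathbb T^2$ is the set of normalized shifts, the data are

$$Y=GX,\qquad X=\sum_{j=1}^sc_j\,a(r_j)\varphi_j^{\mathrm H},\qquad c_j>0,\quad\varphi_j\in\mathbb S^{R-1}.$$

Let $\mathcal A=\{a(r)\varphi^{\mathrm H}:r\in\mathbb T^2,\ \varphi\in\mathbb S^{R-1}\}$ and $\|Z\|_{\mathcal A}=\inf\{t>0:Z\in t\operatorname{conv}\mathcal A\}$. The recovery program is

$$\min_{Z\in\mathbb C^{L^2\times R}}\|Z\|_{\mathcal A}\quad\text{subject to}\quad GZ=Y. \tag{3}$$

It is convenient to work with the shifts as unitary matrices. Let $P=\operatorname{diag}(-N,\dots,N)$ and $W_{kl}=L^{-1/2}\mathrm e^{-i2\pi kl/L}$. As checked in Appendix 5.1,

$$Ga(r)=U(r)x,\qquad U(r):=\mathrm e^{i2\pi\nu P}\,W^{\mathrm H}\mathrm e^{-i2\pi\tau P}W, \tag{4}$$

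$$\tfrac1L\operatorname{tr}\big(U(r')^{\mathrm H}U(r)\big)=D_N(\tau-\tau')D_N(\nu-\nu'). \tag{5}$$

## 3. Main Result

**Theorem 1.** *There is a numerical constant $c$ with the following property. Let $R\ge1$ and $0<\delta<1$. Let the $x_l$ be i.i.d. $\mathcal N(0,1/L)$. Let $\varphi_1,\dots,\varphi_s\in\mathbb S^{R-1}$ have mean zero and be independent of each other and of $x$. Suppose that the fixed set $\mathcal S$ satisfies*

$$|r_j-r_{j'}|\ge\frac2N\qquad(j\ne j') \tag{6}$$

*and that*

$$L\ge cs\log\frac L\delta. \tag{7}$$

*Then (3) has $X$ as its only solution, with probability at least $1-\delta$.*

Proof. See Appendix 5.4.

**Remark.** (The theorem of [1] is a special case) Uniform vectors on the sphere have mean zero, and separation $2.38/N$ implies (6). For $\delta<1$, the first entry of the maximum in (2) is at least $\log(L/\delta)$, so (2) implies (7). For $\delta\ge1$ there is nothing to prove. Hence Theorem 1 contains [1, Theorem 1] at full strength.

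**Remark.** (Dependence on $R$) Compared with (2), condition (7) saves two logarithmic factors when $R=1$ and one when $R$ is large.

We prove the theorem by exhibiting a dual certificate. The following criterion is standard; see [1, 2, 6] for variants.

**Proposition 1.** *Suppose that the vectors $Ga(r_j)$ are linearly independent. Suppose also that, for some $\Lambda\in\mathbb C^{L\times R}$, the polynomial $q(r)=\Lambda^{\mathrm H}Ga(r)$ satisfies*

$$q(r_j)=\varphi_j\quad(1\le j\le s),\qquad\|q(r)\|<1\quad(r\notin\mathcal S). \tag{8}$$

*Then $X$ is the only solution of (3).*

Proof. See Appendix 5.2.

The next proposition is the deterministic part of the construction. The indices $\beta,\gamma$ run over $\{1,\dots,s\}\times\{0,1,2\}$. We put

$$J_{j,0}f=f(r_j),\qquad J_{j,1}f=\tfrac1N\partial_\tau f(r_j),\qquad J_{j,2}f=\tfrac1N\partial_\nu f(r_j),$$

$$\omega(r)=\min\big\{1,\ N^2\min_j|r-r_j|^2\big\}.$$

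**Proposition 2.** *Under (6), there are $3s$ real polynomials $h_\beta$ such that:*

*(a) $J_\gamma h_\beta$ equals $1$ if $\beta=\gamma$ and $0$ otherwise;*

*(b) $h_{j,0}(r)\ge0$ and $\sum_jh_{j,0}(r)\le1-\omega(r)/150$ for all $r$;*

*(c) $\sum_\beta|h_\beta(r)|\le C$ for all $r$, and $\int_{\mathbb T^2}|h_\beta|\le CL^{-2}$ for all $\beta$.*

Proof. See Appendix 5.3.

By (a) and (b), the polynomial $\sum_jh_{j,0}\varphi_j$ satisfies (8) for any unit vectors $\varphi_j$. Property (c) lets us replace it by a nearby polynomial of the form $\Lambda^{\mathrm H}Ga(r)$.

## 4. Conclusion

We have shown that atomic norm minimization recovers $s$ time-frequency shifts, separated by $2/N$, from $L\ge cs\log(L/\delta)$ samples per antenna. The nonnegativity of the interpolating polynomials makes vector-valued signs no harder than scalar ones, and $R$ enters none of the estimates. We did not try to optimize the separation constant. The proof still uses the randomness of the signs, in one step of Appendix 5.4.2.

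## 5. Appendix

### 5.1. Proof of (4) and (5)

Orthogonality of the characters modulo $L$ gives $\sum_kD_N(\frac kL-\nu)\mathrm e^{i2\pi kn/L}=\mathrm e^{i2\pi n\nu}$ for $|n|\le N$. Together with periodicity, this yields

$$[Ga(r)]_n=\mathrm e^{i2\pi n\nu}\sum_lD_N(\tfrac{n-l}L-\tau)\,x_l.$$

The $(n,l)$ entry of $W^{\mathrm H}\mathrm e^{-i2\pi\tau P}W$ is $D_N(\frac{n-l}L-\tau)$, which proves (4). By cyclicity, the trace in (5) equals $\operatorname{tr}U(r-r')$. The diagonal entries of $U(r-r')$ are $\mathrm e^{i2\pi n(\nu-\nu')}D_N(\tau-\tau')$, which proves (5). ∎

### 5.2. Proof of Proposition 1

Let $Z$ be feasible with $\|Z\|_{\mathcal A}\le\|X\|_{\mathcal A}$. Since $\operatorname{conv}\mathcal A$ is compact, $Z$ is a finite sum $\sum_kc_k'\,a(r_k')\varphi_k'^{\mathrm H}$ with $c_k'>0$ and $\sum_kc_k'=\|Z\|_{\mathcal A}\le\sum_jc_j$. Then

$$\sum_jc_j=\operatorname{Re}\operatorname{tr}(\Lambda^{\mathrm H}Y)=\sum_kc_k'\operatorname{Re}\big(\varphi_k'^{\mathrm H}q(r_k')\big)\le\sum_kc_k'\|q(r_k')\|.$$

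By (8), every $r_k'$ lies in $\mathcal S$. Each column of $Z-X$ is thus a combination of the $a(r_j)$ that is annihilated by $G$. Linear independence gives $Z=X$. ∎

### 5.3. Proof of Proposition 2

We work in the plane and periodize at the end. By (6), distinct points of $\Gamma=N(\mathcal S+\mathbb Z^2)\subset\mathbb R^2$ are at least $2$ apart in the maximum norm.

Let $Q=[-\frac12,\frac12]^2$ and $e_t(\xi)=\mathrm e^{i2\pi t\cdot\xi}$. Let $\psi(\xi)=2\cos(\pi\xi_1)\cos(\pi\xi_2)$ on $Q$, and $\psi=0$ elsewhere. Then $\|\psi\|=1$ and

$$K(t):=\int\psi^2e_t\,d\xi=\kappa(t_1)\kappa(t_2),\qquad\kappa(y)=\frac{\sin\pi y}{\pi y(1-y^2)}.$$

**Lemma 1.** *For all $\lambda\in\Gamma$ and $t\in\mathbb R^2$,*

$$\sum_{\mu\in\Gamma\setminus\{\lambda\}}|K(\lambda-\mu)|\le\frac37,\qquad\sum_{\mu\in\Gamma}(1+\|t-\mu\|)\,|K(t-\mu)|\le C.$$

Proof. See Appendix 5.5.

#### 5.3.1. Least-squares coefficients

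Define $V:\ell^2(\Gamma)\to L^2(Q)$ by $V\eta=\psi\sum_\lambda\eta_\lambda e_\lambda$. Its Gram matrix $\mathsf K=V^*V=[K(\lambda-\mu)]$ is real and symmetric, with unit diagonal. Lemma 1 and Schur's test give

$$\|\mathsf K\|\le\tfrac{10}7,\qquad\|\mathsf K^{-1}\|\le\tfrac74. \tag{9}$$

For $t\in\mathbb R^2$, the best approximation of $\psi e_t$ from the range of $V$ has the real coefficient vector

$$v=v(t)=\mathsf K^{-1}V^*(\psi e_t)=\mathsf K^{-1}[K(t-\lambda)]_{\lambda\in\Gamma}.$$

Put $F=e_t-\sum_\mu v_\mu e_\mu$. The residual $\psi F$ is the projection of $\psi e_t$ onto the orthogonal complement of the range of $V$. Hence

$$\int\psi^2F\,\overline{e_\lambda}\,d\xi=0\quad(\lambda\in\Gamma),\qquad\rho^2:=\|\psi F\|^2=1-v^{\top}\mathsf Kv. \tag{10}$$

If $t=\lambda\in\Gamma$, then $v$ is the $\lambda$-th unit vector and $\rho=0$.

The series for $F$ may be differentiated term by term. Indeed, by Lemma 1, $I-\mathsf K$ has norm at most $\frac37+C\epsilon<1$ with respect to $\sum_\lambda(1+\epsilon\|\lambda\|)|\eta_\lambda|$ when $\epsilon>0$ is small. The Neumann series for $\mathsf K^{-1}$ then gives $\sum_\lambda(1+\|\lambda\|)|v_\lambda|<\infty$.

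#### 5.3.2. Showing that the coefficients concentrate near $t$

For $\alpha=1,2$, set $m^\alpha_\mu=(t_\alpha-\mu_\alpha)v_\mu$ and $\partial_\alpha=\partial/\partial\xi_\alpha$. Then

$$\partial_\alpha F=i2\pi\Big(t_\alpha F+\sum_\mu m_\mu^\alpha e_\mu\Big).$$

Since $\psi$ vanishes on the boundary of $Q$, the orthogonality in (10) gives

$$0=\int_Q\partial_\alpha\big(\psi^2F\,\overline{e_\lambda}\big)\,d\xi=2\int_Q\psi F\,(\partial_\alpha\psi)\,\overline{e_\lambda}\,d\xi+i2\pi(\mathsf Km^\alpha)_\lambda. \tag{11}$$

With $V_\alpha\eta=\pi^{-1}(\partial_\alpha\psi)\sum_\lambda\eta_\lambda e_\lambda$, this reads

$$m^\alpha=i\,\mathsf K^{-1}V_\alpha^*(\psi F). \tag{12}$$

A sine is a shifted cosine, so on $Q$ we have

$$\pi^{-2}(\partial_1\psi)^2=\psi^2(\xi_1-\tfrac12,\xi_2)+\psi^2(\xi_1+\tfrac12,\xi_2),$$

and likewise for $\partial_2\psi$. Translating the window only multiplies each $\eta_\lambda$ by a unimodular number. Therefore

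$$\|V_\alpha\|^2\le2\|V\|^2\le\tfrac{20}7. \tag{13}$$

Combining (9), (12) and (13), we obtain

$$\sum_\mu\|t-\mu\|^2v_\mu^2=\|m^1\|^2+\|m^2\|^2\le2\cdot\tfrac{49}{16}\cdot\tfrac{20}7\,\rho^2=\tfrac{35}2\rho^2. \tag{14}$$

#### 5.3.3. Correcting the coefficients

For distinct $\lambda,\mu\in\Gamma$, let

$$\theta_{\lambda\mu}=\frac{(t-\mu)\cdot(\lambda-\mu)}{\|\lambda-\mu\|^2}.$$

Then $\theta_{\lambda\mu}+\theta_{\mu\lambda}=1$ and $|\theta_{\lambda\mu}|\le\frac12\|t-\mu\|$. Define

$$u=v+z,\qquad z_\lambda=\sum_{\mu\ne\lambda}K(\lambda-\mu)\,\theta_{\lambda\mu}\,v_\mu. \tag{15}$$

Symmetrizing in $\lambda$ and $\mu$ gives $2v^\top z=\sum_{\lambda\ne\mu}K(\lambda-\mu)v_\lambda v_\mu$. By (10), this yields the key identity

$$\|u\|^2=v^\top\mathsf Kv+\|z\|^2=1-\rho^2+\|z\|^2.$$

Schur's test, Lemma 1 and (14) show that

$$\|z\|^2\le\big(\tfrac37\cdot\tfrac12\big)^2\cdot\tfrac{35}2\rho^2=\tfrac{45}{56}\rho^2.$$

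In particular, $u=v$ when $t\in\Gamma$.

Let $d$ be the distance from $t$ to $\Gamma$ in the maximum norm. By (9), (10) and (14),

$$d^2(1-\rho^2)\le\tfrac{10}7d^2\|v\|^2\le25\rho^2.$$

So $\rho^2\ge d^2/(25+d^2)\ge\min\{1,d^2\}/26$. We conclude that

$$\sum_\lambda u_\lambda(t)^2\le1-\tfrac{11}{56}\rho^2\le1-\tfrac1{150}\min\{1,d^2\}. \tag{16}$$

#### 5.3.4. Squaring and periodizing

By the definition of $v$ and by (12), each $v_\lambda(t)$ and $m_\lambda^\alpha(t)$ is a fixed linear functional of $\psi e_t\in L^2(Q)$, of norm at most $C$. The same holds for $u_\lambda(t)$, because $z_\lambda$ is a combination of the $m^\alpha_\mu$ with constant coefficients of absolute sum at most $1$. Each of these functions of $t$ thus has the form $\int_Qg\psi e_t\,d\xi$ with $\|g\|\le C$. It is smooth, has spectrum in $Q$, and by Plancherel's theorem has $L^2(\mathbb R^2)$ norm at most $C$.

It follows that

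$$H_{\lambda,0}=u_\lambda^2,\qquad H_{\lambda,\alpha}=m_\lambda^\alpha v_\lambda=(t_\alpha-\lambda_\alpha)v_\lambda^2\quad(\alpha=1,2)$$

have spectrum in $[-1,1]^2$ and $L^1(\mathbb R^2)$ norm at most $C$. All three vanish, with their gradients, on $\Gamma\setminus\{\lambda\}$. At $\lambda$, the function $H_{\lambda,0}$ equals $1$, and its gradient is zero because (16) makes $\lambda$ a maximum. For $\alpha=1,2$, the function $H_{\lambda,\alpha}$ vanishes at $\lambda$, and its gradient there is the $\alpha$-th unit vector.

The construction commutes with translations by $N\mathbb Z^2$. For $\alpha=0,1,2$ we may therefore set

$$h_{j,\alpha}(r)=\sum_{n\in\mathbb Z^2}H_{Nr_j,\alpha}(Nr-Nn)=\sum_{\lambda\in N(r_j+\mathbb Z^2)}H_{\lambda,\alpha}(Nr).$$

An integrable band-limited function equals its convolution with a suitable Schwartz function, so this series and its derivatives converge locally uniformly. The Fourier coefficient of $h_{j,\alpha}$ at $k\in\mathbb Z^2$ is $N^{-2}\widehat H_{Nr_j,\alpha}(k/N)$. Hence $h_{j,\alpha}$ is a polynomial, and $\int|h_{j,\alpha}|\le CN^{-2}$.

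The values and gradients found above give (a), and (16) gives (b). Finally, $\rho\le1$ and $\|v\|^2\le\frac74$ by (9) and (10). So (14) gives

$$\sum_\beta|h_\beta(r)|\le\|u\|^2+(\|m^1\|+\|m^2\|)\|v\|\le C,$$

which completes (c). ∎

### 5.4. Proof of Theorem 1

We use three standard inequalities.

* **Bernstein's inequality** [17, Chapter X]. For a polynomial $f$, both $\|\partial_\tau f\|_\infty$ and $\|\partial_\nu f\|_\infty$ are at most $2\pi N\|f\|_\infty$. The vector-valued case follows from the scalar one by pairing with unit vectors.

* **The bounded differences inequality** [18]. Let $T$ be a function of independent variables that changes by at most $\Delta_j$ when only the $j$-th variable changes. Then $\mathbb P[T>\mathbb ET+t]\le\exp(-2t^2/\sum_j\Delta_j^2)$ for $t>0$. For fixed $\eta\in\mathbb C^s$ and $T=\|\sum_j\eta_j\varphi_j\|$, we have $\mathbb ET^2=\|\eta\|^2$ and may take $\Delta_j=2|\eta_j|$. Thus, for $p>0$,

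$$\mathbb P\Big[\big\|\textstyle\sum_j\eta_j\varphi_j\big\|>(1+\sqrt{2p})\|\eta\|\Big]\le\mathrm e^{-p}. \tag{17}$$

* **The tail bound for Gaussian matrix series** [19, Theorem 1.5]. Let $Z=\sum_kg_kA_k$, with fixed complex $d_1\times d_2$ matrices $A_k$ and independent standard normal $g_k$. Put $\sigma^2=\max\{\|\mathbb EZZ^{\mathrm H}\|,\|\mathbb EZ^{\mathrm H}Z\|\}$. Then $\mathbb P[\|Z\|\ge t]\le(d_1+d_2)\mathrm e^{-t^2/(2\sigma^2)}$ for $t\ge0$. For even $p$, integration gives $\mathbb E\|Z\|^p\le(d_1+d_2)(2\sigma^2)^{p/2}(p/2)!$. Hence

$$\|Z\|_{(p)}\le\mathrm e\sqrt p\,\sigma\qquad\text{for even }p\ge\log(d_1+d_2). \tag{18}$$

#### 5.4.1. Choice of coefficients

For a scalar polynomial $f$, define $B[f]=L^2\int_{\mathbb T^2}f(r)U(r)^{\mathrm H}\,dr$. By (5) and the reproducing property of the Dirichlet kernel,

$$\mathbb E\big[x^\top B[f]\,U(r)x\big]=\tfrac1L\operatorname{tr}\big(B[f]\,U(r)\big)=f(r). \tag{19}$$

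Let $h(r)=[h_\beta(r)]_\beta$ be given by Proposition 2. Put $B_\beta=B[h_\beta]$ and $U_\gamma=J_\gamma U$, and define

$$g(r)=[x^\top B_\beta U(r)x]_\beta,\qquad D=[J_\gamma g_\beta]_{\beta,\gamma}=[x^\top B_\beta U_\gamma x]_{\beta,\gamma}.$$

By (19) and Proposition 2(a), we have $\mathbb Eg=h$ and $\mathbb ED=I$. When $D$ is invertible, let

$$\bar q(r)=\sum_jh_{j,0}(r)\varphi_j,\qquad q(r)=\sum_j[D^{-1}g(r)]_{j,0}\,\varphi_j.$$

The polynomial $q$ is linear in $U(r)x=Ga(r)$, so it has the form $\Lambda^{\mathrm H}Ga(r)$. Both $J_\gamma(D^{-1}g)$ and $J_\gamma h$ equal the $\gamma$-th unit vector. Hence

$$q(r_j)=\bar q(r_j)=\varphi_j,\qquad\nabla q(r_j)=\nabla\bar q(r_j)=0. \tag{20}$$

Invertibility of $D$ also forces the vectors $U_\gamma x$ to be linearly independent, and these include the $Ga(r_j)$. By Proposition 1, it suffices to show that, with probability at least $1-\delta$, the matrix $D$ is invertible and $\|q\|<1$ off $\mathcal S$.

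#### 5.4.2. Showing that $q$ and $\bar q$ are close on a grid

Call a family of at most $3s$ matrices $A_k\in\mathbb C^{L\times L}$ *admissible* if

$$\|A_k\|\le1\ \text{ for all }k,\qquad\Big\|\sum_k\eta_kA_k\Big\|_F^2\le L\|\eta\|^2\ \text{ for all complex }\eta.$$

A single matrix of norm at most one is an admissible family.

**Lemma 2.** *For a numerical constant $C$, the families $(B_\beta/C)$ and $(U_\gamma/C)$ are admissible.*

Proof. See Appendix 5.6.

**Lemma 3.** *Let $p\ge\log(6s)$ be an even integer with $sp\le L$. For admissible families $(A_k)$ and $(A_l')$, the matrix*

$$E=\big[x^\top A_kA'_lx-\tfrac1L\operatorname{tr}(A_kA_l')\big]_{k,l}$$

*satisfies $\|E\|_{(p)}\le C\sqrt{sp/L}$. If the second family has one member, then $\|E\|_{(p)}\le C\sqrt{(s+p)/L}$.*

Proof. See Appendix 5.7.

Let $\Omega\subset\mathbb T^2$ be the uniform grid with $13N$ points in each direction. Let $p$ be the least even integer with $p\ge\log(100L^2/\delta)$. By (7), $sp/L\le C/c$, so Lemma 3 applies when $c$ is large.

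Write $D^{-1}g-h=D^{-1}w$, where $w=g-Dh$. Its entries

$$w_\beta(r)=x^\top B_\beta\Big(U(r)-\sum_\gamma h_\gamma(r)U_\gamma\Big)x$$

have mean zero. The matrix in parentheses has norm at most $C$, by Proposition 2(c) and Lemma 2. Apply Lemma 3 to $D-I$ and to each $w(r)$, and use Markov's inequality. Outside an event of probability $(1+|\Omega|)\mathrm e^{-p}$, and for large $c$,

$$\|D-I\|\le C\sqrt{sp/L}\le\tfrac12,\qquad\max_{r\in\Omega}\|w(r)\|\le C\sqrt{(s+p)/L}.$$

Fix such an $x$. Then $\|D^{-1}\|\le2$ and

$$q(r)-\bar q(r)=\sum_j\eta_j\varphi_j,\qquad\eta_j=[D^{-1}w(r)]_{j,0}.$$

The norm of this sum is always at most $\sqrt s\,\|\eta\|$. By (17), it is also at most $(1+\sqrt{2p})\|\eta\|$, except with probability $\mathrm e^{-p}$. Since $\min\{s,p\}(s+p)\le2sp$, a union bound gives

$$\max_{r\in\Omega}\|q(r)-\bar q(r)\|\le C\sqrt{sp/L}\le C/\sqrt c. \tag{21}$$

The total failure probability is at most $(1+2|\Omega|)\mathrm e^{-p}\le100L^2\mathrm e^{-p}\le\delta$.

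#### 5.4.3. Showing that $\|q(r)\|<1$ for all $r\notin\mathcal S$

Let $f=q-\bar q$. Every point of $\mathbb T^2$ is within distance $1/(26N)$ of $\Omega$, so Bernstein's inequality gives

$$\|f\|_\infty\le\max_{r\in\Omega}\|f(r)\|+\tfrac{2\pi}{13}\|f\|_\infty.$$

Since $2\pi/13<\frac12$, (21) yields $\|f\|_\infty\le C/\sqrt c$.

By (20), $f$ and its gradient vanish at each $r_j$. Taylor's formula and two applications of Bernstein's inequality give $\|f(r)\|\le8\pi^2N^2|r-r_j|^2\|f\|_\infty$ for all $r$ and $j$. Hence $\|f(r)\|\le8\pi^2\omega(r)\|f\|_\infty$, which is at most $\omega(r)/300$ when $c$ is large. By Proposition 2(b),

$$\|q(r)\|\le\sum_jh_{j,0}(r)+\|f(r)\|\le1-\frac{\omega(r)}{300}.$$

As $\omega>0$ off $\mathcal S$, Theorem 1 follows. ∎

### 5.5. Proof of Lemma 1

Let $\kappa_n=\sup_{|y|\ge2n}|\kappa(y)|$, so that $\kappa_0=1$. For $y=2+b$ with $b>0$, we have $|\sin\pi y|\le\pi b$ and $y^3-y\ge6b^2+11b+6\ge23b$. Thus $\kappa_1\le\frac1{23}$. For $y\ge4$ we have $y^3-y\ge\frac{15}{16}y^3$, so $\kappa_n\le2/(15\pi n^3)$ for $n\ge2$. Since $\sum_{n\ge2}n^{-3}<0.203$, it follows that $\sum_{n\ge0}\kappa_n<1.0521$.

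Tile each of the four closed quadrants centered at $\lambda$ by squares of side $2$ that are open on the two sides facing away from $\lambda$. Each square contains at most one point of $\Gamma$. In the four innermost squares, that point is $\lambda$. Hence

$$\sum_{\mu\ne\lambda}|K(\lambda-\mu)|\le4\Big[\Big(\sum_{n\ge0}\kappa_n\Big)^2-1\Big]<4(1.0521^2-1)<\frac37.$$

The same tiling, centered at $t$, bounds the second sum by $4\sum_{k,n\ge0}(2k+2n+5)\kappa_k\kappa_n<\infty$. ∎

### 5.6. Proof of Lemma 2

Since $U(r)$ is unitary, $\|B_\beta\|\le L^2\int|h_\beta|\le C$. By (19), $\|B[f]\|_F^2=L^3\int|f|^2$ for every polynomial $f$. The Cauchy–Schwarz inequality and Proposition 2(c) then give

$$\Big\|\sum_\beta\eta_\beta B_\beta\Big\|_F^2\le L^3\int\Big(\sum_\beta|h_\beta|\Big)\Big(\sum_\beta|\eta_\beta|^2|h_\beta|\Big)\le CL\|\eta\|^2.$$

By (4), $U_{j,1}=U(r_j)(-i2\pi W^{\mathrm H}PW/N)$ and $U_{j,2}=(i2\pi P/N)U(r_j)$. The extra factors have norm $2\pi$ and do not depend on $j$. So it suffices to treat the unitary matrices $U(r_j)$.

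The $(n,l)$ entry of $U(r)W^{\mathrm H}$ is $(W^{\mathrm H})_{nl}\,\mathrm e^{i2\pi(n\nu-l\tau)}$. Therefore

$$\Big\|\sum_j\eta_jU(r_j)\Big\|_F^2=\frac1L\sum_{k\in\{-N,\dots,N\}^2}\Big|\sum_j\eta_j\mathrm e^{i2\pi k\cdot r_j}\Big|^2. \tag{22}$$

For $\zeta\in\mathbb R^2$, Poisson summation gives

$$\sum_{k\in\mathbb Z^2}\psi^2(\tfrac kN-\zeta)\,\mathrm e^{i2\pi k\cdot r}=N^2\sum_{n\in\mathbb Z^2}\mathrm e^{i2\pi N\zeta\cdot(r+n)}K(N(r+n)).$$

Taking $r=r_j-r_{j'}$ and using Lemma 1 with Schur's test, we get

$$\sum_{k\in\mathbb Z^2}\psi^2(\tfrac kN-\zeta)\Big|\sum_j\eta_j\mathrm e^{i2\pi k\cdot r_j}\Big|^2\le\tfrac{10}7N^2\|\eta\|^2.$$

Now $\psi\ge1$ on $[-\frac14,\frac14]^2$, and sixteen translates of this square cover $[-1,1]^2$. So (22) is at most $CL\|\eta\|^2$. ∎

### 5.7. Proof of Lemma 3

Let $\varepsilon$ be the supremum of $\|E\|_{(p)}$ over all pairs of admissible families. It is finite because $\|E\|\le3s(\|x\|^2+1)$. We bound $\varepsilon$ in terms of itself.

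Admissibility is preserved by taking adjoints, and by multiplying all members on the right by one matrix of norm at most one. Let $M$ have columns $A_kx$, for any admissible family $(A_k)$. Then $\|\mathbb EM^{\mathrm H}M\|\le1$, and $M^{\mathrm H}M-\mathbb EM^{\mathrm H}M$ is the matrix $E$ of the pair $(A_k^{\mathrm H})$, $(A_k)$. Hence

$$\big\|\,\|M\|^2\big\|_{(p)}\le1+\varepsilon. \tag{23}$$

Now fix two admissible families. Let $y$ be an independent copy of $x$, and put $Z(x,y)=[x^\top A_kA_l'y]_{k,l}$. The pair $x_\pm=(x\pm y)/\sqrt2$ has the same law as $(x,y)$, and

$$E=\mathbb E_y\big[Z(x,x)-Z(y,y)\big]=\mathbb E_y\big[Z(x_+,x_-)+Z(x_-,x_+)\big].$$

By Jensen's inequality, $\|E\|_{(p)}\le2\|Z\|_{(p)}$, where $Z=Z(x,y)$.

Given $y$, the matrix $Z$ is a Gaussian series. Let $M'$ have columns $A_l'y$. For each $l$, let $M_l$ have columns $A_kA_l'y$, indexed by $k$. All these matrices satisfy (23). For unit vectors $\eta$,

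$$\mathbb E_x\|Z\eta\|^2=\frac1L\sum_k\|A_kM'\eta\|^2\le\frac{3s}L\|M'\|^2,$$

$$\mathbb E_x\|Z^\top\eta\|^2=\frac1L\sum_l\|M_l\eta\|^2\le\frac1L\sum_l\|M_l\|^2.$$

The conditional variance parameter $\sigma^2$ of $Z$ is at most the sum of the two right-hand sides. So (23) gives $\|\sigma^2\|_{(p)}\le6s(1+\varepsilon)/L$. Apply (18) conditionally on $y$, use $\|\sigma\|_{(p)}\le\|\sigma^2\|_{(p)}^{1/2}$, and take the supremum over the families. This yields

$$\varepsilon\le2\mathrm e\sqrt{\frac{6sp}L(1+\varepsilon)}.$$

Since $sp\le L$, this inequality first gives $\varepsilon\le C$, and then $\varepsilon\le C\sqrt{sp/L}$.

If the second family has one member, then $Z=M_1^\top x=M_1^\top\Pi x$. Here $\Pi$ is the orthogonal projection of $\mathbb R^L$ onto the span of the real and imaginary parts of the columns of $M_1$. It depends only on $y$ and has rank $n\le6s$. The moments of the chi-square distribution give

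$$\mathbb E_x\|\Pi x\|^p=L^{-p/2}\,n(n+2)\cdots(n+p-2)\le\Big(\frac{6s+p}L\Big)^{p/2}.$$

Together with (23), this gives

$$\|E\|_{(p)}\le2\sqrt{(1+\varepsilon)(6s+p)/L}\le C\sqrt{(s+p)/L}.\qquad∎$$
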